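# A Short Proof of the PALO Hill-Climbing Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner's PALO₁ algorithm hill-climbs on an expected utility that it can observe only through samples. Its main theorem says that, with high probability, every climb is a strict improvement and the output is an $\epsilon$-local optimum. It also says that each stage is short, and that the algorithm halts almost surely on a finite space. The published proof estimates four kinds of error and then argues separately for termination. This paper proves the theorem from one estimate: the expected number of mistakes in the entire run is at most $\delta$. That estimate takes a single application of the one-sided Hoeffding inequality. The algorithm and its constants are unchanged. The proof also covers two boundary cases that the original leaves out, and bounds the expected number of stages.

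## 1 Introduction

A learner that improves a system by local changes must repeatedly decide whether to adopt a change or to stop. If quality is an average over an unknown distribution of problems, it must base these decisions on samples, and some of them may be wrong.

An analysis of such a learner has two tasks. It must show that a wrong decision is unlikely, although the number of decisions is not known in advance. It must also show that the learner stops, even on those unlucky runs where it does decide wrongly. Greiner [2] introduced the PALO₁ algorithm and treated these tasks one after the other. For the first, he distinguishes wrong climbs from wrong stops, and early decisions from decisions at the sample limit, and bounds the four resulting probabilities. For the second, he gives a further probabilistic argument about cycles.

This paper handles both tasks at once. The true gain of a neighbor fixes the only direction in which its estimate can mislead the learner, so all four errors imply the same inequality. Summing the probabilities of that inequality bounds the *expected number* of mistakes. Because this expectation is small, the run is probably correct. Because it is finite, the run ends.

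Section 2 credits the earlier work on which the argument draws, and Section 3 fixes the notation. Section 4 states the algorithm and the theorem, and explains the idea of the proof. Section 5 discusses the scope of the result. The complete proof is in the appendix.

## 2 Related Results

**Analyses of PALO:** The closest work is the appendix of [2], which is also the simplest earlier proof of this theorem known to us. From it we keep Hoeffding's inequality [3], the union bound, and the summable error budget $\delta_j$. Its observation that the worse neighbors and the much better neighbors form disjoint sets is the precursor of our choice of one sign per neighbor. We invoke none of its results.

Perkins [6] applied PALO to reinforcement learning, and Ceren, Doshi and He [1] extended his method to teams of agents. For their direct extension they refer back to [2] for the proof. Their account of Perkins's method already writes the thresholds as one sequence whose last term is $\epsilon/2$, and we use that presentation.

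**Testing Means against a Threshold:** A single stage of PALO₁ resembles good arm identification [4] and, more closely, the two-threshold existence problem of Tabata, Nakamura, Honda and Komatsuzaki [7]. The latter also combines one-sided Hoeffding bounds with a union bound over a limited number of draws. These papers analyze different tests, and do not consider a succession of climbs.

**Standard Devices:** Drawing all samples in advance as a table is customary in bandit theory [5]. Concluding that a count is finite because its mean is finite is the usual proof of the first Borel–Cantelli lemma. We claim no new probabilistic tool. Our contribution is a shorter route from these tools to the full theorem.

## 3 Framework

We work in the setting of [2]. There is a set $\mathcal S$ of *performance elements*, a countable set $\mathcal Q$ of problems, and a utility function $c:\mathcal S\times\mathcal Q\to\mathbb R$. For each $\Theta\in\mathcal S$, the values of $c(\Theta,\cdot)$ lie in an interval of length $\lambda$. An oracle supplies independent problems from a fixed, unknown distribution, and
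$$C(\Theta)=E[\,c(\Theta,q)\,]$$
is the expected utility of $\Theta$.

A collection $\mathcal T$ of maps $\mathcal S\to\mathcal S$ gives each element a finite set of neighbors,
$$\mathcal T[\Theta]=\{\tau(\Theta):\tau\in\mathcal T\}\setminus\{\Theta\}.$$
Let $\Lambda(\Theta,\Theta')$ be the length of the smallest closed interval containing all the differences $c(\Theta',q)-c(\Theta,q)$. Let $\Lambda[\Theta]$ be its maximum over $\Theta'\in\mathcal T[\Theta]$. Thus $\Lambda[\Theta]\le 2\lambda$.

## 4 The PALO₁ Algorithm

The algorithm receives an initial element $\Theta_1$, the collection $\mathcal T$, and parameters $\epsilon,\delta>0$. It runs in stages, as shown in Figure 1.

---

**Stage $j=1,2,\dots$** Set
$$\delta_j=\frac{6\delta}{\pi^2j^2},\qquad b=|\mathcal T[\Theta_j]|,\qquad L=\left\lceil 2\left(\frac{\Lambda[\Theta_j]}{\epsilon}\right)^2\ln\frac{2b}{\delta_j}\right\rceil .$$
Give each neighbor $\Theta'$ the thresholds
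$$r_i(\Theta')=\Lambda(\Theta_j,\Theta')\sqrt{\frac1{2i}\ln\frac{2b(L-1)}{\delta_j}}\quad(1\le i<L),\qquad r_L(\Theta')=\frac\epsilon2 .$$
For $i=1,\dots,L$:

* **Sample.** Draw a problem. For each neighbor $\Theta'$, let $Y_i(\Theta')$ be the average of $c(\Theta',q)-c(\Theta_j,q)$ over the $i$ problems drawn so far in this stage.
* **Climb.** If some neighbor has $Y_i(\Theta')>r_i(\Theta')$, take one such neighbor as $\Theta_{j+1}$ and begin the next stage.
* **Return.** Otherwise, if $i=L$, or if every neighbor has $Y_i(\Theta')<\epsilon-r_i(\Theta')$, halt and return $\Theta_j$.

*Figure 1: Greiner's PALO₁, with its thresholds written as one sequence.*

---

The code in [2] leaves two degenerate situations undefined. If $b=0$, we return $\Theta_j$ without sampling. If the formula gives $L<1$, as it does when $\Lambda[\Theta_j]=0$, we use $L=1$.

**Theorem 1** (Greiner [2]). *Let $\Theta_1,\Theta_2,\dots$ be the elements that PALO₁ visits, each a neighbor of the one before, and let $m\le\infty$ be the number of stages. With probability at least $1-\delta$, both of the following hold:*

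1. *$C(\Theta_j)$ is strictly increasing in $j$;*
2. *if the algorithm returns $\Theta_m$, then $C(\tau(\Theta_m))<C(\Theta_m)+\epsilon$ for every $\tau\in\mathcal T$.*

*A stage $j$ with $b\geq 1$ neighbors draws at most*
$$\max\left\{1,\ \left\lceil \frac{8\lambda^2}{\epsilon^2}\ln\frac{\pi^2j^2b}{3\delta}\right\rceil\right\}\tag{1}$$
*samples, which for each $j$ is polynomially bounded in $1/\epsilon$, $1/\delta$, $\lambda$ and $b$. If $\mathcal S$ is finite, the algorithm halts with probability $1$; in fact, $E[m]\le(1+\delta)|\mathcal S|$.*

The bound on $E[m]$ does not appear in [2]. It is a by-product of our proof.

To see the idea, consider a neighbor whose true gain is $\mu=C(\Theta')-C(\Theta_j)$. If $\mu\le0$, the only danger is that we climb to it, which requires overestimating $\mu$ by at least $r_i$. If $\mu>0$, the only danger is that we stop although $\mu\ge\epsilon$, which requires underestimating $\mu$ by at least $r_i$. The decision at the sample limit fits the same pattern, because $r_L=\epsilon-r_L$. So each neighbor needs just one tail bound.

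Two comments relate this argument to the published one.

**N-PALO1.** The error events in [2] are defined by $\mu<0$ and $\mu>\epsilon$. The theorem also rules out climbing when $\mu=0$ and stopping when $\mu=\epsilon$. Our definition of a mistake includes these cases. The first matters for termination too, since a cycle can consist of elements of equal utility.

**N-PALO2.** For termination, [2] bounds the probability of a wrong climb by $\delta/2$ and multiplies these bounds. This needs further justification, as a constant bound at each stage does not by itself prevent infinitely many mistakes. Counting the mistakes removes the need for that step.

## 5 Conclusion

### 5.1 Limitations

The bound (1) grows like $\ln j$. The statement in [2] does not list $j$ among its parameters, but the bound proved there is the same cap $L$, with the same growth. This dependence belongs to the algorithm, and no proof can remove it.

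To see this, take $\epsilon=1$, $\delta<1$, $\mathcal S=\{1,\dots,N\}$, $\Theta_1=1$, and the single transformation $k\mapsto\min(k+1,N)$. Let $q$ be uniform on $\{-1,1\}$ and let $c(k,q)=2k+(-1)^kq/2$, so that $\lambda=1$. At every element below $N$ we have $b=1$, and each observed difference is $1$ or $3$. Hence $\Lambda=2$, and the algorithm always climbs.

A climb at $i<L$ requires $3>r_i\ge\sqrt{2\ln(2/\delta_j)/i}$, while $L\ge8\ln(2/\delta_j)$. Every stage $j<N$ therefore uses more than $\frac29\ln(2/\delta_j)>\frac49\ln j$ samples, although $\epsilon$, $\delta$, $\lambda$ and $b$ stay fixed.

### 5.2 Contributions

We have derived the probabilistic guarantees of PALO₁ from one bound on its expected number of mistakes. Table 1 summarizes the simplification.

| | Proof in [2] | This proof |
|---|---|---|
| Families of error events | four | one |
| Applications of Hoeffding's inequality | four | one |
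| Termination | second probabilistic argument | pigeonhole, from the same estimate |
| Gains of exactly $0$ or $\epsilon$ | not treated | included |
| Expected number of stages, for $N$ elements | no bound given | at most $(1+\delta)N$ |

*Table 1: Comparison of the two proofs.*

## A Proofs

Like [2], we use Hoeffding's inequality [3]. If $X_1,\dots,X_n$ are independent and identically distributed, with values in an interval of length $\Lambda>0$, then for every $r\ge0$,
$$\Pr\left[\frac1n\sum_{k=1}^nX_k-E[X_1]\ge r\right]\le e^{-2nr^2/\Lambda^2}.\tag{2}$$
For completeness, its textbook proof follows the proof of the theorem.

**Proof of Theorem 1.** We may suppose that the samples form an infinite table of independent draws, and that stage $j$ reads row $j$. Condition on a history that reaches stage $j$. This fixes $\Theta_j$, its neighbors and their thresholds, and does not affect the distribution of row $j$.

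Fix a neighbor $\Theta'$. Write $\mu=C(\Theta')-C(\Theta_j)$ and $\Lambda=\Lambda(\Theta_j,\Theta')$, and drop the argument from $Y_i$ and $r_i$. The table defines $Y_i$ for all $i\le L$, even if the stage ends sooner.

Say that the stage makes a *mistake about $\Theta'$* if it climbs to $\Theta'$ although $\mu\le0$, or returns although $\mu\ge\epsilon$. Climbing to $\Theta'$ requires $Y_i>0$, and returning requires $Y_i<\epsilon$. If $\Lambda=0$, then $Y_i=\mu$ and no such mistake is possible, so assume $\Lambda>0$.

Put $s=1$ if $\mu\le0$, and $s=-1$ otherwise. A mistake about $\Theta'$ at sample $i$ implies
$$s\,(Y_i-\mu)\ \ge\ r_i.\tag{3}$$
Indeed, a mistaken climb has $Y_i>r_i\ge\mu+r_i$. A mistaken return has $Y_i\le\epsilon-r_i\le\mu-r_i$; this includes $i=L$, where the failed climbing test gives $Y_L\le r_L=\epsilon-r_L$.

Apply (2) to the variables $s\,(c(\Theta',q)-c(\Theta_j,q))$, and add up the probabilities of (3):
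$$\Pr[\text{mistake about }\Theta']\ \le\ \sum_{i=1}^{L}e^{-2ir_i^2/\Lambda^2}\ \le\ \frac{\delta_j}{b}.$$
The last inequality holds because each term with $i<L$ equals $\delta_j/(2b(L-1))$, and the final term, $e^{-L\epsilon^2/(2\Lambda^2)}$, is at most $\delta_j/(2b)$ by the choice of $L$.

Now sum over the $b$ neighbors, average over the history, and sum over $j$. The total number $M$ of stages that make a mistake satisfies
$$E[M]\ \le\ \sum_{j\ge1}\delta_j\ =\ \delta.\tag{4}$$

*Correctness.* By (4), $\Pr[M\ge1]\le\delta$. When $M=0$, conclusions 1 and 2 hold by the definition of a mistake.

*Termination.* Suppose $|\mathcal S|=N$. Any $N$ consecutive climbs revisit some element, so they cannot all increase $C$, and one of them is a mistake. Hence $m\le N(M+1)$, where both sides may a priori be infinite. By (4), $E[m]\le N(1+\delta)$, so $m$ is finite with probability $1$.

*Samples.* Stage $j$ ends after at most $L$ samples. Substituting $\Lambda[\Theta_j]\le2\lambda$ and the value of $\delta_j$ gives (1). $\Box$ (Theorem 1)

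**Proof of (2).** Let $\psi(t)=\ln E[e^{t(X_1-E[X_1])}]$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(t)$ is the variance of $X_1$ under the distribution reweighted in proportion to $e^{tX_1}$. This variance is at most $\Lambda^2/4$, because $X_1$ stays within $\Lambda/2$ of the midpoint of its interval. Therefore $\psi(t)\le t^2\Lambda^2/8$.

By Markov's inequality and independence, the probability in (2) is at most $\exp(-ntr+nt^2\Lambda^2/8)$ for every $t\ge0$. Take $t=4r/\Lambda^2$. $\Box$
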